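\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wto}{\rightharpoonup}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\qede}{\hspace*{\fill}$\Diamond$\medskip}

\title[Sharp Rates for Cyclic Douglas--Rachford]{Sharp Rates for the Cyclic Douglas--Rachford Method on Possibly Inconsistent Feasibility Problems}
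\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find optimal rates for both alternatives of the Borwein--Tam dichotomy for the cyclic Douglas--Rachford method on $N$ arbitrary closed convex sets. When fixed points exist, the worst-case residual after $n\geq N$ sweeps has exact order $(N/n)^{3/4}$. This improves the exponent $1/2$ given by the theory of averaged mappings, which is optimal for the classical Douglas--Rachford method. When there are no fixed points the residual is $o(n^{-1/2})$, and this too is best possible.
\end{abstract}

\maketitle

\section{Preliminaries and Notation}

Let $\H$ be a real Hilbert space. Norm convergence is written $\to$ and weak convergence $\wto$. Given $N\geq2$ nonempty closed convex sets $C_0,\dots,C_{N-1}\subseteq\H$, the \emph{convex feasibility problem} is to
\begin{equation}\label{eq:cfp}
 \text{find }x\in\bigcap_{i=0}^{N-1}C_i.
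\end{equation}
The intersection is allowed to be empty. Indices of sets are read modulo $N$.

Borwein and Tam \cite{BT15} proved that their cyclic Douglas--Rachford method for \eqref{eq:cfp} either escapes to infinity or approaches a periodic orbit weakly, and they asked about rates. We determine how fast the fixed point residual decays in each case, with no regularity assumption on the sets. Theorem~\ref{th:main} gives the upper bounds and Theorem~\ref{th:sharp} the matching lower bounds.

\subsection{General Theory}
A mapping $F$ is \emph{nonexpansive} if it is $1$-Lipschitz, and \emph{firmly nonexpansive} if
$$\|Fx-Fy\|^2+\|(I-F)x-(I-F)y\|^2\leq\|x-y\|^2\quad\text{for all }x,y.$$
Its set of fixed points is $\Fix F$. We write $P_C$ for the nearest point projection onto $C$, and $R_C:=2P_C-I$ for the reflection.

\begin{fact}[Projections and nonexpansive mappings]\label{fact:basic}
Let $C\subseteq\H$ be nonempty, closed and convex.
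\begin{enumerate}[(a)]
 \item $p=P_Cx$ if and only if $p\in C$ and $\langle x-p,y-p\rangle\leq0$ for all $y\in C$.
 \item $P_C$ is firmly nonexpansive and $R_C$ is nonexpansive.
 \item If $F:\H\to\H$ is nonexpansive, then $(I+F)/2$ is firmly nonexpansive and $\Fix F$ is closed and convex.
 \item If $C$ is bounded, every nonexpansive $F:C\to C$ has a fixed point.
\end{enumerate}
\end{fact}
\begin{proof}
See \cite[Ch.~3--4]{BC11}.
\end{proof}

\subsection{The Method of Cyclic Projections}
Abbreviate $P_k:=P_{C_k}$ and $R_k:=R_{C_k}$. The \emph{method of cyclic projections} is the iteration $y_k:=P_ky_{k-1}$, and one sweep of it is the mapping
$$Q:=P_NP_{N-1}\cdots P_1:\H\to C_0.$$
A \emph{cycle} is an $N$-periodic sequence $(c_k)$ with $c_k=P_kc_{k-1}$ for all $k$. Thus $\Fix Q$ consists of the initial points $c_0$ of cycles. The following description is due to Alwadani, Bauschke, Revalski and Wang. It holds whether or not cycles exist.

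\begin{fact}[Difference vectors]\label{fact:diff}
There is an $N$-periodic sequence $(e_k)$ in $\H$ with the following properties, where $d_k:=e_k-e_{k-1}$ are the \emph{difference vectors}.
\begin{enumerate}[(a)]
 \item For every $\varepsilon>0$ there is $z\in\H$ with $\dist(z+e_k,C_k)\leq\varepsilon$ for all $k$.
 \item $\sum_{k=1}^N\langle d_k,y_k-e_k\rangle\geq0$ whenever $y_k\in C_k$ for $1\leq k\leq N$.
 \item The cycles are the sequences $(z+e_k)$ with $z+e_k\in C_k$ for all $k$.
\end{enumerate}
\end{fact}
\begin{proof}
See \cite[(41), (42) and Th.~3.2]{ABRW21}. The vector called $\mathbf y$ there is $-(d_1,\dots,d_N)$.
\end{proof}

\subsection{The Cyclic Douglas--Rachford Method}
Starting from $x_0\in\H$, the \emph{cyclic Douglas--Rachford method} of \cite{BT14} generates
$$x_k:=T_{k-1,k}\,x_{k-1},\qquad\text{where}\quad T_{k-1,k}:=\frac{I+R_kR_{k-1}}2.$$
Each $T_{k-1,k}$ is firmly nonexpansive. One sweep is $T:=T_{N-1,N}\cdots T_{0,1}$, and the \emph{residual} after $n$ sweeps is
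$$r_n:=\|T^{n+1}x_0-T^nx_0\|=\|x_{(n+1)N}-x_{nN}\|.$$
The sequence $(r_n)$ is nonincreasing. The points $P_kx_k$ are called \emph{shadows}.

On $C_{k-1}$ the mapping $T_{k-1,k}$ agrees with $P_k$. Hence a cyclic projection sequence which starts in $C_0$ is also a cyclic Douglas--Rachford sequence, and $\Fix Q\subseteq\Fix T$. The theorem we shall strengthen is the following.

\begin{theorem}[Borwein--Tam dichotomy]\label{th:BT}
Precisely one of the following occurs.
\begin{enumerate}[(i)]
 \item $\Fix T$ and $\Fix Q$ are empty, and $\|x_k\|\to+\infty$.
 \item $\Fix T$ and $\Fix Q$ are nonempty. For each $i$, $x_{nN+i}\wto x^i$ as $n\to\infty$, where $x^i=T_{i-1,i}\,x^{i-1}$. Moreover $x_k-x_{k-1}-d_k\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See \cite[Th.~2.8]{BT15}. For the statements about $\Fix Q$, see \cite[Th.~1.4 and Lem.~2.3--2.4]{BT15}.
\end{proof}

\begin{remark}[Known rates]
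Norm convergence can fail even for alternating projections \cite{H04}, so general rates concern residuals rather than distances to the limit. In case (ii), the theory of averaged mappings gives $r_n=o(n^{-1/2})$ \cite[Th.~1]{DY16}. We know of no better published bound for the cyclic Douglas--Rachford method on arbitrary convex sets. Linear and sublinear rates under regularity hypotheses are given in \cite{BNP15,BLT17,DP19} for consistent problems and, locally, in \cite{DJL25} for inconsistent ones.

For cyclic projections onto subspaces the residual is $o(1/n)$ \cite{BS16}. See also \cite{RZ23}, where the rate $o(n^{-1/2})$ is recorded for intersecting convex sets. In case (i), Bauschke \cite{B03} proved that the residual of cyclic projections tends to zero, and Kohlenbach \cite{K19} extracted a polynomial rate from that proof.\qede
\end{remark}

\section{A Quantitative Dichotomy Theorem}\label{sec:main}

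The proof rests on ten lemmas. The central one, Lemma~\ref{lem:diffusive}, says that the mean square displacement over $L$ sweeps grows only linearly in $L$. For a general averaged mapping it can grow like $L^2$. The gain comes from the fact that the method projects onto each set twice in succession. We name both projections and both normal vectors:
\begin{align*}
 p_k&:=P_kx_k, & u_k&:=x_k-p_k &&(k\geq0),\\
 q_k&:=P_kR_{k-1}x_{k-1}, & w_k&:=R_{k-1}x_{k-1}-q_k &&(k\geq1).
\end{align*}
By Fact~\ref{fact:basic}(a),
\begin{equation}\label{eq:normal}
 \langle u_k,y-p_k\rangle\leq0\quad\text{and}\quad\langle w_k,y-q_k\rangle\leq0\qquad\text{for all }y\in C_k.
\end{equation}
For $k\geq1$ put $b_k:=u_{k-1}-u_k$ and $\alpha_k:=\langle u_k,b_k\rangle$. From $R_{k-1}x_{k-1}=p_{k-1}-u_{k-1}$ and $x_k=x_{k-1}+q_k-p_{k-1}$ we obtain
\begin{equation}\label{eq:identities}
 x_k=q_k+u_{k-1},\qquad b_k=p_k-q_k,\qquad u_k+w_k=p_{k-1}-p_k.
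\end{equation}
Finally, set $h:=\dist(x_0,C_0)=\|u_0\|$. The first lemma is a form of \cite[Lem.~2.5--2.6]{BT15}.

\begin{lemma}\label{lem:eta}
Each $\alpha_k$ is nonnegative, $(\|u_k\|)$ is nonincreasing, and the number $\eta\in[0,h]$ defined by $\eta^2:=\|u_0\|^2-\lim_k\|u_k\|^2$ satisfies
$$\sum_{k\geq1}\big(\|b_k\|^2+2\alpha_k\big)=\eta^2.$$
\end{lemma}
\begin{proof}
Taking $y=q_k$ in \eqref{eq:normal} gives $\alpha_k\geq0$. Now sum the identities $\|u_{k-1}\|^2-\|u_k\|^2=\|b_k\|^2+2\alpha_k$.
\end{proof}

Next we compare two visits to the same set.

\begin{lemma}\label{lem:visits}
If $j,k\geq1$, $j\equiv k\pmod N$ and $\nu\in\{0,1\}$, then
$$\langle p_{k-1}-p_k,q_j-q_k\rangle+\nu\langle b_j,u_k-u_j\rangle\leq\alpha_k.$$
\end{lemma}
\begin{proof}
The point $q_j+\nu b_j$ is $q_j$ or $p_j$, and both lie in $C_k$. By \eqref{eq:normal} and \eqref{eq:identities},
\begin{align*}
 0&\geq\langle u_k,q_j+\nu b_j-p_k\rangle+\langle w_k,q_j-q_k\rangle\\
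  &=\langle p_{k-1}-p_k,q_j-q_k\rangle+\nu\langle b_j,u_k\rangle-\alpha_k.
\end{align*}
It remains to note that $\langle b_j,u_j\rangle=\alpha_j\geq0$.
\end{proof}

\emph{In Lemmas~\ref{lem:energy}--\ref{lem:shadow} we assume that $\Fix Q\neq\emptyset$.} For integers $k\geq1$ and $L\geq0$, define
$$D:=\dist(x_0,\Fix Q),\qquad s_k:=x_{k-1}-x_k+d_k,\qquad\delta_L:=\min\{2D,Lr_0\}.$$
Since $\Fix Q\subseteq C_0\cap\Fix T$ and $T$ is nonexpansive,
\begin{equation}\label{eq:trivial}
 \eta\leq h\leq D,\qquad \|x_{LN}-x_0\|\leq\delta_L,\qquad r_0\leq2D.
\end{equation}

\begin{lemma}\label{lem:energy}
Let $(c_k)$ be a cycle and put $\ell_k:=\langle d_k,q_k-c_k\rangle$.
\begin{enumerate}[(a)]
 \item For $k\geq1$,
 $$\|s_k\|^2+2\ell_k+2\langle u_{k-1},p_{k-1}-c_{k-1}\rangle\leq\|x_{k-1}-c_{k-1}\|^2-\|x_k-c_k\|^2,$$
 and the three terms on the left are nonnegative.
 \item If $c_0=P_{\Fix Q}\,x_0$, then
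 $$\sum_{k\geq1}\big(\|s_k\|^2+2\ell_k\big)\leq D^2\quad\text{and}\quad\sum_{k=1}^{LN}\big(\|s_k\|^2+2\ell_k\big)\leq2D\delta_L.$$
 \item $\sum_{k>nN}\|s_{k+LN}-s_k\|^2\leq\|x_{(n+L)N}-x_{nN}\|^2$ for all $n,L\geq0$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\ell_k\geq0$ because $c_k=P_kc_{k-1}$ and $d_k=c_k-c_{k-1}$. The third term is nonnegative by \eqref{eq:normal}. Moreover,
$$s_k=(p_{k-1}-c_{k-1})-(q_k-c_k)=u_{k-1}+w_k+d_k.$$
Write $x_k-c_k=u_{k-1}+(q_k-c_k)$. Pairing the first expression for $s_k$ with $u_{k-1}$ and the second with $q_k-c_k$ gives
$$\langle s_k,x_k-c_k\rangle=\langle u_{k-1},p_{k-1}-c_{k-1}\rangle+\langle w_k,q_k-c_k\rangle+\ell_k.$$
The middle term is nonnegative by \eqref{eq:normal}. Now expand the squared norm of $x_{k-1}-c_{k-1}=s_k+(x_k-c_k)$.

(b) Sum (a). For the second bound use $c_{LN}=c_0$ and
$$\|x_0-c_0\|^2-\|x_{LN}-c_0\|^2\leq2D\|x_{LN}-x_0\|.$$

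(c) Apply the firm nonexpansiveness of $T_{k-1,k}$ to $x_{k-1+LN}$ and $x_{k-1}$, and sum over $k>nN$.
\end{proof}

We now pass from single steps to whole sweeps. Put
$$\bar x_n:=x_{nN},\qquad\bar p_n:=p_{nN},\qquad\bar u_n:=u_{nN},\qquad S:=\sum_{n\geq0}r_n^2.$$
The difference vectors sum to zero over a period, so $\bar x_n-\bar x_{n+1}=\sum_{i=1}^Ns_{nN+i}$. Lemma~\ref{lem:energy}(b) and the firm nonexpansiveness of $P_0$ therefore give
\begin{equation}\label{eq:S}
 \sum_{n\geq0}\big(\|\bar p_n-\bar p_{n+1}\|^2+\|\bar u_n-\bar u_{n+1}\|^2\big)\leq S\leq ND^2.
\end{equation}
Let $a_k:=s_k-b_k=p_{k-1}-p_k+d_k$. In $\H^N$, with the sum inner product, write $\bs_n:=(s_{nN+1},\dots,s_{nN+N})$, and define $\ba_n$ and $\bb_n$ in the same way. For any sequence $z=(z_n)$ in $\H$, set
$$[z]_{n,m}:=\langle z_n-z_{n+1},z_m-z_n\rangle.$$

\begin{lemma}\label{lem:blocks}
For $L\geq0$ let $M_L:=5N(\eta^2+D\delta_L)$. Then
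$$\sum_{t\geq0}[\bar p]_{t+L,t}\leq M_L\qquad\text{and}\qquad\sum_{t\geq0}[\bar p]_{t,t+L}+\sum_{t\geq0}[\bar u]_{t+L,t}\leq M_L.$$
\end{lemma}
\begin{proof}
The series converge absolutely by \eqref{eq:S}. Take the cycle of Lemma~\ref{lem:energy}(b), and put $A_n:=\sum_{i=1}^N\alpha_{nN+i}$ and $\Lambda_n:=\sum_{i=1}^N\ell_{nN+i}$. Let $V$ be the partial sum operator on $\H^N$, so that $(V\mathbf z)_i=z_1+\dots+z_i$, and let $W:=V-I$. Both have norm at most $N$.

Fix $n,m\geq0$. For $1\leq i\leq N$, $k=nN+i$ and $j=mN+i$, we have
$$u_k=\bar u_n-(V\bb_n)_i,\qquad q_k=p_k-b_k=\bar p_n+e_i-e_0-(V\bs_n-W\bb_n)_i,$$
and likewise for $j$. Also $\langle d_k,q_j-q_k\rangle=\ell_j-\ell_k$. Since $\sum_ia_k=\bar p_n-\bar p_{n+1}$ and $\sum_ib_j=\bar u_m-\bar u_{m+1}$, it follows that
\begin{align*}
 \sum_{i=1}^N\langle p_{k-1}-p_k,q_j-q_k\rangle&=[\bar p]_{n,m}-(\Lambda_m-\Lambda_n)\\
  &\qquad-\langle\ba_n,V(\bs_m-\bs_n)\rangle+\langle\ba_n,W(\bb_m-\bb_n)\rangle,\\
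 \sum_{i=1}^N\langle b_j,u_k-u_j\rangle&=[\bar u]_{m,n}-\langle\bb_m,V(\bb_n-\bb_m)\rangle.
\end{align*}
With $\gamma_n:=\langle\bs_n,W\bb_n\rangle$, the relation $\ba_n=\bs_n-\bb_n$ gives
$$-\langle\ba_n,W(\bb_m-\bb_n)\rangle=\langle\bb_n,W(\bb_m-\bb_n)\rangle+\langle\bs_m-\bs_n,W\bb_m\rangle-\gamma_m+\gamma_n.$$
Set $G_n:=\Lambda_n-\gamma_n$. Summing Lemma~\ref{lem:visits} over $i$ and using these three identities, we get
\begin{equation}\label{eq:block}
\begin{split}
 [\bar p]_{n,m}+\nu[\bar u]_{m,n}&\leq A_n+(G_m-G_n)+N\big(\|\bb_n\|+\|\bb_m\|\big)^2\\
 &\qquad+N\big(\|\bs_n\|+\|\bb_n\|+\|\bb_m\|\big)\|\bs_m-\bs_n\|.
\end{split}
\end{equation}

Take $(n,m,\nu)=(t+L,t,0)$ or $(n,m,\nu)=(t,t+L,1)$, and sum over $t\geq0$. We estimate the four terms on the right by Lemmas~\ref{lem:eta} and~\ref{lem:energy}. The first contributes at most $\eta^2/2$. As $(G_t)$ is absolutely summable, the second contributes at most
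$$\sum_{t<L}|G_t|\leq\sum_{t<L}\Big(\Lambda_t+\frac N2\|\bs_t\|^2+\frac N2\|\bb_t\|^2\Big)\leq ND\delta_L+\frac N2\eta^2.$$
The third contributes at most $4N\eta^2$. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:energy}(c) and \eqref{eq:trivial}, the fourth contributes at most $N(D+2\eta)\delta_L\leq3ND\delta_L$. The total is at most $M_L$.
\end{proof}

\begin{lemma}\label{lem:diffusive}
For every $L\geq1$,
$$\sum_{t\geq0}\|\bar x_{t+L}-\bar x_t\|^2\leq6LS+70NL(\eta^2+D\delta_L)\leq216NLD^2.$$
\end{lemma}
\begin{proof}
For $z\in\{\bar x,\bar p,\bar u\}$ let $\Phi_z(L):=\sum_{t\geq0}\|z_{t+L}-z_t\|^2$, which is finite by \eqref{eq:S}. Summing the identity
$$2[z]_{n,m}=\|z_m-z_{n+1}\|^2-\|z_m-z_n\|^2-\|z_n-z_{n+1}\|^2$$
yields
\begin{align*}
 2\sum_{t\geq0}[z]_{t+L,t}&\geq\Phi_z(L+1)-\Phi_z(L)-\Phi_z(1)&&(L\geq0),\\
 -2\sum_{t\geq0}[z]_{t,t+L}&=\Phi_z(L)-\Phi_z(L-1)+\Phi_z(1)+\|z_{L-1}-z_0\|^2&&(L\geq1).
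\end{align*}
The first inequality of Lemma~\ref{lem:blocks} thus gives
\begin{equation}\label{eq:incp}
 \Phi_{\bar p}(L+1)-\Phi_{\bar p}(L)\leq\Phi_{\bar p}(1)+2M_L\qquad(L\geq0).
\end{equation}
Note that $M_L$ is nondecreasing in $L$ and that $\|\bar p_{L-1}-\bar p_0\|^2\leq\delta_L^2\leq M_L$. So for $L\geq1$ the second inequality of Lemma~\ref{lem:blocks}, followed by \eqref{eq:incp}, gives
\begin{align*}
 \Phi_{\bar u}(L+1)-\Phi_{\bar u}(L)&\leq\Phi_{\bar u}(1)+\Phi_{\bar p}(L)-\Phi_{\bar p}(L-1)+\Phi_{\bar p}(1)+3M_L\\
 &\leq\Phi_{\bar u}(1)+2\Phi_{\bar p}(1)+5M_L.
\end{align*}
The final bound is trivial for $L=0$. By \eqref{eq:S}, the increment of $\Phi_{\bar p}+\Phi_{\bar u}$ from $L$ to $L+1$ is therefore at most $3S+7M_L$. Hence
$$\Phi_{\bar x}(L)\leq2\Phi_{\bar p}(L)+2\Phi_{\bar u}(L)\leq2L(3S+7M_L).$$
This is the first claim. The second follows from \eqref{eq:trivial} and \eqref{eq:S}.
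\end{proof}

Consecutive sweeps move the iterate by nearly the same vector, so a large residual would force a large displacement over many sweeps. We make this precise by an interpolation argument of Landau--Kolmogorov type.

\begin{lemma}\label{lem:key}
With $K_0:=2600$, we have $S\leq K_0N\big(Dr_0+\eta^{4/3}r_0^{2/3}\big)$.
\end{lemma}
\begin{proof}
We may assume $r_0>0$. Let $v_n:=\bar x_n-\bar x_{n+1}=\sum_{i=1}^Ns_{nN+i}$. Lemma~\ref{lem:energy}(c) gives $\sum_n\|v_n-v_{n+1}\|^2\leq Nr_0^2$. Thus $(v_n-v_{n+j})_{n\geq0}$ has $\ell^2$-norm at most $j\sqrt N\,r_0$. Taking $\ell^2$-norms in
$$Lv_n=(\bar x_n-\bar x_{n+L})+\sum_{j=0}^{L-1}(v_n-v_{n+j})$$
gives $L\sqrt S\leq\Phi_{\bar x}(L)^{1/2}+\frac12L^2\sqrt N\,r_0$. Square this, and use Lemma~\ref{lem:diffusive} with $\delta_L\leq Lr_0$, to obtain
$$S\leq\frac{12S}L+140N\Big(\frac{\eta^2}L+Dr_0\Big)+\frac12NL^2r_0^2.$$
For $L\geq24$ the first term can be absorbed, leaving
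$$S\leq N\big(280\eta^2/L+280Dr_0+L^2r_0^2\big).$$
Choose $L:=24+\lfloor(\eta/r_0)^{2/3}\rfloor$. Then $\eta^2/L\leq\eta^{4/3}r_0^{2/3}$. Since $r_0\leq2D$, also
$$L^2r_0^2\leq1152r_0^2+2\eta^{4/3}r_0^{2/3}\leq2304Dr_0+2\eta^{4/3}r_0^{2/3}.$$
The claim follows.
\end{proof}

By \emph{restarting at $m$} we mean taking $\bar x_m$ as the initial point. This replaces $r_n$ by $r_{m+n}$, and increases neither $D$ nor $\eta$. As in \cite[Lem.~3]{DY16}, monotonicity converts a bound on a tail sum into a bound on a single term.

\begin{lemma}\label{lem:rate}
With $K:=8K_0$, we have for every $n\geq1$
$$r_n\leq K\phi_n,\qquad\text{where}\quad\phi_n:=D\,\frac Nn+\eta\Big(\frac Nn\Big)^{3/4}.$$
\end{lemma}
\begin{proof}
We use induction, beginning with $r_1\leq2D\leq\phi_1$. Let $n\geq2$ and $m:=\lceil n/2\rceil<n$. There are at least $m$ integers in $[m,n]$, so Lemma~\ref{lem:key}, restarted at $m$, gives
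$$mr_n^2\leq\sum_{t\geq m}r_t^2\leq K_0N\big(Dr_m+\eta^{4/3}r_m^{2/3}\big).$$
Now $DN/m\leq\phi_m$ and $\eta^{4/3}N/m\leq\phi_m^{4/3}$, while $r_m\leq K\phi_m$ and $\phi_m\leq2\phi_n$. Hence $r_n^2\leq2K_0K\phi_m^2\leq K^2\phi_n^2$.
\end{proof}

Lemma~\ref{lem:diffusive} also controls the individual steps.

\begin{lemma}\label{lem:steps}
For every $n\geq1$, $\|\bs_n\|\leq9D\sqrt{N/n}\,\log_2(2n)$.
\end{lemma}
\begin{proof}
The terms of the series in Lemma~\ref{lem:diffusive} are nonincreasing, so $\|\bar x_{n+L}-\bar x_n\|^2\leq216NLD^2/n$. Let $\mathbf m_L:=L^{-1}\sum_{t=n}^{n+L-1}\bs_t$. By Lemma~\ref{lem:energy}(b),(c) and the Cauchy--Schwarz inequality, $\|\mathbf m_L\|\leq D/\sqrt L$ and
$$\|\mathbf m_{2L}-\mathbf m_L\|\leq\frac1{2L}\sum_{t=n}^{n+L-1}\|\bs_{t+L}-\bs_t\|\leq\frac{\|\bar x_{n+L}-\bar x_n\|}{2\sqrt L}\leq8D\sqrt{N/n}.$$
Apply this for $L=1,2,4,\dots,2^{J-1}$, where $J:=\lceil\log_2n\rceil$. Since $\mathbf m_1=\bs_n$, we get $\|\bs_n\|\leq D/\sqrt n+8JD\sqrt{N/n}$.
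\end{proof}

Projections need not be weakly continuous, so convergence of the shadows requires an argument. For the classical Douglas--Rachford method the corresponding result is due to Svaiter \cite{S11}; see also \cite{BM17}.

\begin{lemma}\label{lem:shadow}
Let $x^i$ be as in Theorem~\ref{th:BT}. Then $(P_ix^i)$ is a cycle, and $p_{nN+i}\wto P_ix^i$ for each $i$.
\end{lemma}
\begin{proof}
The sequence $(\bar p_n)$ is bounded. Suppose $\bar p_{n_j}\wto p$. Since $a_k=s_k-b_k\to0$, we have $p_{n_jN+i}\wto c_i:=p+e_i-e_0$, and so $c_i\in C_i$. By Fact~\ref{fact:diff}(c), $(c_i)$ is a cycle. Lemma~\ref{lem:energy}(a) for this cycle shows that $\langle u_k,p_k-c_k\rangle\to0$. Along $k=n_jN+i$ we have $u_k\wto x^i-c_i$. Hence, for $y\in C_i$, \eqref{eq:normal} gives
$$\langle x^i-c_i,y-c_i\rangle=\lim_j\langle u_k,y-c_i\rangle\leq\lim_j\langle u_k,p_k-c_i\rangle=0.$$
Thus $c_i=P_ix^i$. In particular, $P_0x^0$ is the only weak cluster point of $(\bar p_n)$, so the argument applies to the whole sequence.
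\end{proof}

We now drop the assumption that $\Fix Q\neq\emptyset$. Put
$$\rho:=\Big(\sum_{i=0}^{N-1}\dist(x_0,C_i)^2\Big)^{1/2}\geq h.$$

\begin{lemma}\label{lem:growth}
Let $B_n$ be the largest distance from $x_0$ to any of the points $x_k,p_k,q_k$ with $k\leq(n+1)N$. Then $B_n\leq3\rho\sqrt n$ for $n\geq1$, and $B_n=o(\sqrt n)$.
\end{lemma}
\begin{proof}
Following \cite[Lem.~2.4]{BT15}, we compare with the cyclic projection sequence $(y_k)$ starting at $y_0:=P_0x_0$. By nonexpansiveness, $\|x_k-y_k\|\leq h$. As $y_k=P_ky_k=P_kR_{k-1}y_{k-1}$, the points $p_k$ and $q_k$ also lie within $h$ of $y_k$.

Let $(z_k)$ be any sequence in $\H$, and put $g_k:=z_k-z_{k-1}$, $\xi_k:=P_kz_k-z_k$ and $\sigma_k:=y_{k-1}-y_k+g_k$. Fact~\ref{fact:basic}(a) gives $\langle\sigma_k-g_k,y_k-z_k-\xi_k\rangle\geq0$. Therefore
\begin{align*}
 \|y_k-z_k\|^2-\|y_{k-1}-z_{k-1}\|^2&=-\|\sigma_k\|^2-2\langle\sigma_k,y_k-z_k\rangle\\
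 &\leq\|\xi_k\|^2+2\langle g_k,\xi_k\rangle-2\langle g_k,y_k-z_k\rangle.
\end{align*}
With $z_k\equiv x_0$ this gives $\|y_k-x_0\|^2\leq(n+2)\rho^2$ for $k\leq(n+1)N$. Hence $B_n\leq\rho\sqrt{n+2}+h\leq3\rho\sqrt n$.

Given $\varepsilon>0$, take instead $z_k:=z+e_k$ as in Fact~\ref{fact:diff}(a). Then $g_k=d_k$ and $\|\xi_k\|\leq\varepsilon$. Summing over $n$ periods and using Fact~\ref{fact:diff}(b), we find
$$\|y_{nN}-z_0\|^2\leq\|y_0-z_0\|^2+nN\big(\varepsilon^2+2\varepsilon\max_i\|d_i\|\big).$$
As $\varepsilon$ is arbitrary, $\|y_{nN}\|=o(\sqrt n)$. Since $\|y_{nN+i}-y_i\|\leq\|y_{nN}-y_0\|$, it follows that $B_n=o(\sqrt n)$.
\end{proof}

We can now attach rates to Theorem~\ref{th:BT}. Write $\tau_n:=\min\{1,N/n\}$. The constant $K$ is the absolute constant of Lemma~\ref{lem:rate}, which we have not tried to optimize.

\begin{theorem}[Quantitative cyclic Douglas--Rachford dichotomy]\label{th:main}
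Let $C_0,\dots,C_{N-1}\subseteq\H$ be nonempty, closed and convex, and let $x_0\in\H$.
\begin{enumerate}[(a)]
 \item For every $n\geq1$, $r_n\leq4KN\rho/\sqrt n$.
 \item Precisely one of the following occurs.
 \begin{enumerate}[(i)]
  \item $\Fix T$ is empty. Then
  $$\|x_k\|\to+\infty,\qquad\|x_k\|=o(\sqrt k),\qquad r_n=o(n^{-1/2}).$$
  \item $\Fix T$ is nonempty. Then, for each $i$,
  $$x_{nN+i}\wto x^i=T_{i-1,i}\,x^{i-1},\qquad P_ix_{nN+i}\wto P_ix^i,$$
  and $(P_ix^i)$ is a cycle. With $D=\dist(x_0,\Fix Q)$ and $h=\dist(x_0,C_0)$, every $n\geq1$ satisfies
  \begin{equation}\label{eq:main}
   r_n\leq K\big(D\tau_n+h\tau_n^{3/4}\big)\leq2KD\,(N/n)^{3/4}
  \end{equation}
  and
  \begin{equation}\label{eq:steps}
   \sum_{k=nN+1}^{(n+1)N}\|x_k-x_{k-1}-d_k\|^2\leq81D^2\,\frac Nn\,\log_2^2(2n).
  \end{equation}
  Moreover, $r_n=o(n^{-3/4})$.
 \end{enumerate}
\end{enumerate}
\end{theorem}
\begin{proof}
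Suppose first that $\Fix T\neq\emptyset$. The weak limits come from Theorem~\ref{th:BT} and Lemma~\ref{lem:shadow}, and \eqref{eq:steps} is Lemma~\ref{lem:steps}. Inequality \eqref{eq:main} follows from Lemma~\ref{lem:rate} and \eqref{eq:trivial} when $n\geq N$, and from $r_n\leq2D$ when $n<N$. Restarting at $m:=\lfloor n/2\rfloor$ replaces $\eta^2$ by $\|u_{mN}\|^2-\lim_k\|u_k\|^2$, which tends to zero. So Lemma~\ref{lem:rate} gives $r_n=O(1/n)+o(n^{-3/4})$.

Now consider an arbitrary problem, and fix $n\geq1$. Let $C_i'$ be the intersection of $C_i$ with the closed ball of radius $B_n$ about $x_0$. For $k\leq(n+1)N$ the points $p_k$ and $q_k$ lie in $C_k'$, so they are also the corresponding projections onto $C_k'$. Hence the first $n+1$ sweeps, and the numbers $r_n$ and $h$, are the same for both families of sets. By Fact~\ref{fact:basic}(d), the mapping $P_{C_N'}\cdots P_{C_1'}$ has a fixed point in $C_0'$, and that point lies within $B_n$ of $x_0$. Applying Lemma~\ref{lem:rate} to the sets $C_i'$ yields
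$$r_n\leq K\big(B_nN/n+h(N/n)^{3/4}\big).$$
Both (a) and (i) now follow from Lemma~\ref{lem:growth} and Theorem~\ref{th:BT}.
\end{proof}

Keeping the two terms of \eqref{eq:main} separate is useful when the iterates approach the sets quickly.

\begin{corollary}[Consistent problems in finite dimensions]\label{cor:finite}
If $\dim\H<\infty$ and $\bigcap_iC_i\neq\emptyset$, then $r_n=o(1/n)$.
\end{corollary}
\begin{proof}
There is a constant cycle, so $d_k=0$. Let $M$ be the span of $\bigcup_i(C_i-C_i)$. Since $b_k=p_k-q_k\in M$, the vector $z:=P_{M^\perp}u_k$ does not depend on $k$. We have $P_i(x\pm z)=P_ix$ for all $x$ and $i$, so each $T_{k-1,k}$ commutes with translation by $-z$. Replacing $x_0$ by $x_0-z$, we may assume that $u_k\in M$ for all $k$.

Fix $i$ and $y,y'\in C_i$. For $k\equiv i\pmod N$, add the first inequality of \eqref{eq:normal} at $y$ to the second at $y'$. As $w_k=a_k-u_k$, this gives
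$$\langle u_k,y-y'\rangle\leq\langle u_k,b_k\rangle+\langle a_k,q_k-y'\rangle.$$
The right side is square summable, and $y,y'$ may be interchanged. So $\langle u_k,y-y'\rangle$ is square summable over $k\equiv i$. It is then square summable over all $k$, because $\sum_k\|b_k\|^2<\infty$. Finitely many vectors $y-y'$ span $M$, and hence $\sum_k\|u_k\|^2<\infty$. By monotonicity, $\|u_k\|=O(k^{-1/2})$.

Lemma~\ref{lem:shadow} now shows that $\bar x_m=\bar p_m+\bar u_m$ converges to a point of $\Fix Q$. Restarting \eqref{eq:main} at $\lfloor n/2\rfloor$ gives $r_n=o(1/n)+O(n^{-5/4})$.
\end{proof}

\section{Sharpness of the Rates}

We need two examples, one for each term of \eqref{eq:main}. Regard $\mathbb C^m$ as a real Hilbert space. Its inner product is the real part of the Hermitian product $(\cdot\,|\,\cdot)$, which we take to be linear in the first variable. Fix $N\geq2$ and $n\geq1$, and write $\tau:=\tau_n$ and $\beta:=2\pi/N$. Given $0<t\leq1/2$, consider the $N$-periodic sequence of unit vectors
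$$f_k:=\big(\sqrt{1-t},\sqrt t\exp(-\ii k\beta)\big)\in\mathbb C^2\qquad(k\in\mathbb Z),$$
and put
$$\kappa:=(f_{k-1}\,|\,f_k)=1-t+t\exp(\ii\beta),\qquad\mu:=\exp(\ii t\beta).$$
The second derivative of $s\mapsto\exp(\ii s\beta)$ has modulus $\beta^2$. The error bound for linear interpolation on $[0,1]$ therefore gives
\begin{equation}\label{eq:chord}
 |\kappa-\mu|\leq t\beta^2/2.
\end{equation}

The first example consists of slowly turning lines, a familiar source of lower bounds for products of linear projections; compare \cite{SNWKJ23}.

\begin{lemma}\label{lem:lines}
Let $t:=\tau/40$, $C_k:=\mathbb Cf_k$ and $x_0:=f_0$. Then $h=0$, $D\leq1$, $\dist(x_0,C_k)\leq\sqrt\tau$ for all $k$, and $r_n\geq\tau/40$.
\end{lemma}
\begin{proof}
The first three claims hold because $x_0\in C_0$, $0\in\bigcap_kC_k$ and $\|f_0-f_k\|\leq2\sqrt t$. The iterates are the cyclic projections $x_k=\kappa^kf_k$, so $r_n=|\kappa|^{nN}|\kappa^N-1|$. By \eqref{eq:chord} and Bernoulli's inequality,
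$$|\kappa|^{nN}\geq1-2\pi^2tn/N\geq1/2.$$
The number $\zeta:=N|\kappa-1|=2Nt\sin(\pi/N)$ lies in $[4t,1/2]$. By the binomial theorem, $|\kappa^N-1|\geq\zeta-(\exp\zeta-1-\zeta)\geq\zeta/2\geq2t$. Thus $r_n\geq t$.
\end{proof}

In the second example each set is the convex hull of two discs at slightly different heights. The two successive projections onto the set land on different discs, and this sustains a rotation of the iterates.

\begin{lemma}\label{lem:discs}
There are $N$ compact convex subsets of $\mathbb R^7$, all containing $0$, and a point $x_0$ with $\|x_0\|\leq1$, for which $r_n\geq\tau^{3/4}/100$.
\end{lemma}
\begin{proof}
Identify $\mathbb R^7$ with $\mathbb C\times\mathbb C^2\times\mathbb R$, and set
$$t:=\frac{\sqrt\tau}2,\qquad\omega:=\frac{\tau^{1/4}}5,\qquad\varepsilon:=\frac1{2nN}.$$
Let $C_k$ be the convex hull of the two discs
$$C_k^+:=\{(z,zf_k,\varepsilon):|z|\leq\omega\},\qquad C_k^-:=\{(z\mu,zf_{k-1},0):|z|\leq\omega\}.$$
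Put $\lambda:=(1+\mu)/2=\exp(\ii\pi t/N)\cos(\pi t/N)$, $z_k:=\omega\lambda^k$ and $H_k:=2-k\varepsilon$. We claim that, for $k\leq2nN$, the method started at $x_0:=(2\omega,0,2+\varepsilon)$ produces $x_k=(2z_k,0,H_k+\varepsilon)$, with
\begin{align*}
 p_k&=(z_k,z_kf_k,\varepsilon),& u_k&=(z_k,-z_kf_k,H_k),\\
 q_k&=(z_{k-1}\mu,z_{k-1}f_{k-1},0),& w_k&=(-z_{k-1}\mu,z_{k-1}f_{k-1},-H_k).
\end{align*}
These vectors satisfy $p_k\in C_k^+$, $q_k\in C_k^-$ and
$$p_k+u_k=x_k,\qquad q_k+w_k=p_{k-1}-u_{k-1},\qquad q_k+u_{k-1}=x_k.$$
By Fact~\ref{fact:basic}(a) and induction, it is therefore enough to verify \eqref{eq:normal}.

For $k\leq2nN$ we have $H_k\geq1$, so \eqref{eq:chord} gives
$$\omega^2|\kappa-\mu|\leq\frac{\pi^2\tau}{25N^2}\leq\varepsilon\leq\varepsilon H_k.$$
If $y\in C_k^+$ has parameter $z$, then
$$\langle u_k,y\rangle=\varepsilon H_k,\qquad\langle w_k,y\rangle=\operatorname{Re}\big(z_{k-1}\overline z(\kappa-\mu)\big)-\varepsilon H_k\leq0.$$
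If $y\in C_k^-$ has parameter $z$, then
$$\langle u_k,y\rangle=\operatorname{Re}\big(z\overline{z_k}(\mu-\kappa)\big)\leq\varepsilon H_k,\qquad\langle w_k,y\rangle=0.$$
So $p_k$ maximizes $\langle u_k,\cdot\rangle$ over $C_k$, and $q_k$ maximizes $\langle w_k,\cdot\rangle$ over $C_k$. This proves the claim.

Since $\cos s\geq\exp(-s^2)$ on $[0,\pi/4]$,
$$|\lambda|^{nN}\geq\exp(-\pi^2t^2n/N)\geq\exp(-\pi^2/4)>0.08.$$
The number $\lambda^N$ has argument $\pi t\leq\pi/2$, so $|1-\lambda^N|\geq\sin(\pi t)\geq2t=\sqrt\tau$. As $(n+1)N\leq2nN$, we conclude that
$$r_n\geq2\omega|\lambda|^{nN}|1-\lambda^N|\geq0.03\,\tau^{3/4}.$$
Finally $\|x_0\|<3$, so scaling the sets and $x_0$ by $1/3$ finishes the proof.
\end{proof}

\begin{theorem}[Optimality of the residual bounds]\label{th:sharp}
Let $N\geq2$, and let $(\varepsilon_n)$ be a positive sequence tending to $0$.
\begin{enumerate}[(a)]
 \item For all $n\geq1$ and $0\leq h_*\leq D_*$, there is a consistent problem in $\mathbb R^7$ with $D\leq D_*$, $h\leq h_*$ and
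 $$r_n\geq\tfrac1{140}\big(D_*\tau_n+h_*\tau_n^{3/4}\big).$$
 The same bounds are achieved in $\mathbb R^8$ by pairwise disjoint sets.
 \item There is a problem in $\ell^2$ with $\Fix T\neq\emptyset$ for which $r_n$ is not $O(\varepsilon_nn^{-3/4})$.
 \item There is a problem in $\ell^2$ with $\Fix T=\emptyset$ for which $r_n$ is not $O(\varepsilon_nn^{-1/2})$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Scale the example of Lemma~\ref{lem:lines} by $D_*$ and that of Lemma~\ref{lem:discs} by $h_*$, and take the one with the larger residual. For disjoint sets, replace $C_i$ by $C_i\times\{i\}$ for $0\leq i<N$, and $x_0$ by $(x_0,0)$. This changes none of $D$, $h$ and $r_n$.

For (b) and (c) we use Hilbert direct sums. Suppose that $C_k^{(j)}\subseteq\H_j$ and $\sum_j\dist(0,C_k^{(j)})^2<\infty$. Then the points of $\bigoplus_j\H_j$ whose $j$th component lies in $C_k^{(j)}$ for every $j$ form a nonempty closed convex set, and the projection onto it acts componentwise. So the residual of the sum is at least that of each component. We may assume that $\varepsilon_n\geq n^{-1/4}$. Choose $N\leq n_1<n_2<\cdots$ with $\varepsilon_{n_j}\leq4^{-j}$.

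(b) As $j$th component take the example of Lemma~\ref{lem:discs} for $n=n_j$, scaled by $2^{-j}$. All the sets contain $0$, the initial points are square summable, and $r_{n_j}\geq2^{-j}n_j^{-3/4}/100$.

(c) As $j$th component take the example of Lemma~\ref{lem:lines} for $n=n_j$, translated so that the initial point is $0$ and then scaled by $2^{-j}\tau_{n_j}^{-1/2}$. Then $\dist(0,C_k^{(j)})\leq2^{-j}$ and $r_{n_j}\geq2^{-j}n_j^{-1/2}/40$. So $r_n$ is not $O(\varepsilon_nn^{-1/2})$. In particular it is not $O(n^{-3/4})$, and Theorem~\ref{th:main} forces $\Fix T=\emptyset$.
\end{proof}

\begin{remark}[The individual steps]
In the example of Lemma~\ref{lem:lines} we have $d_k=0$ and
$$\|x_{nN+1}-x_{nN}\|^2=|\kappa|^{2nN}(1-|\kappa|^2)\geq t(1-t)\sin^2(\pi/N).$$
For fixed $N$ this has order $1/n$. Thus the dependence on $n$ in \eqref{eq:steps} is optimal up to the logarithmic factor.\qede
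\end{remark}

\section{The Two Set Case}

For $N=2$ the method is the Douglas--Rachford iteration with the order of the two reflections exchanged at every step. Let
$$E:=\{x\in C_0:\dist(x,C_1)=\dist(C_0,C_1)\},\qquad v:=P_{\overline{C_1-C_0}}(0).$$

\begin{fact}[Best approximation pairs]\label{fact:two}
We have $\Fix Q=E$. The cycles are given by the pairs $(c_0,c_1)=(x,x+v)$ with $x\in E$, and these are the pairs which minimize $\|c_0-c_1\|$ over $C_0\times C_1$.
\end{fact}
\begin{proof}
See \cite{BB93} or \cite[Sec.~1.2]{ABRW21}.
\end{proof}

\begin{theorem}[Rates for two sets]
Let $N=2$. Precisely one of the following occurs.
\begin{enumerate}[(i)]
 \item $E$ is empty. Then $\|x_k\|\to+\infty$ and $r_n=o(n^{-1/2})$.
 \item $E$ is nonempty. Then $(P_0x_{2n},P_1x_{2n+1})$ converges weakly to a best approximation pair, $\|x_{2n+1}-x_{2n}-v\|=O(n^{-1/2}\log n)$, and
 $$r_n\leq4K\dist(x_0,E)\,n^{-3/4}\qquad(n\geq1).$$
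\end{enumerate}
Neither exponent for $r_n$ can be improved.
\end{theorem}
\begin{proof}
Combine Theorems~\ref{th:main} and~\ref{th:sharp} with Fact~\ref{fact:two}.
\end{proof}

\begin{remark}[Comparison with the classical method]
For two lines through the origin of the plane at angle $\theta$, the classical operator $T_{0,1}$ is $\cos\theta$ times a rotation by $\theta$. Started at a unit vector, its $n$th residual is $\sin\theta\cos^n\theta$, which has order $n^{-1/2}$ when $\sin^2\theta=1/(n+1)$. Exchanging the order of the reflections, which costs no extra projections, therefore improves the worst-case exponent from $1/2$ to exactly $3/4$.\qede
\end{remark}

\section{Final Remarks}

Borwein and Tam \cite[Rem.~2.12]{BT15} describe their method as lying between the classical Douglas--Rachford method and cyclic projections. Theorems~\ref{th:main} and~\ref{th:sharp} give this a numerical meaning. When fixed points exist, the worst-case residual is $D\tau_n+h\tau_n^{3/4}$ up to absolute constants, simultaneously in $D$, $h$, $N$ and $n$. The first term already occurs for projections onto subspaces. The second is caused by the reflections.

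We leave two questions open.
\begin{enumerate}
 \item Can the logarithm in \eqref{eq:steps} be removed?
 \item The finite-dimensional sets of Lemma~\ref{lem:discs} depend on $n$, and by Corollary~\ref{cor:finite} this is unavoidable for consistent problems. Is the exponent $3/4$ optimal for a single inconsistent problem with fixed points in finite dimensions?
\end{enumerate}

\end{document}
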